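# Label Rank in the Intuitionistic Epsilon Calculus with Equality: Strictness, Non-Finite Axiomatizability, and Witness Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the intuitionistic intensional epsilon calculus of Molnár and Tóth, extended by an equality predicate which epsilon terms respect. Over one finite signature we give an epsilon-free formula $\Theta(u)$ with the following property. For every $n\ge1$, the sentence $\Theta(\bar n)$ follows from the critical axioms whose labels have nesting rank at most $n+1$, but not from those of rank at most $n$. The lower bound persists under Dummett's law, constant domains and decidable equality. Consequently, the epsilon-free theorems of the calculus with equality cannot be axiomatized by finitely many schemata, and no total computable function bounds the rank needed to prove them. We also show that, over this calculus, witness substitutivity and the rule of extensionality are each conservative for epsilon-free formulae, whereas their combination is not.

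## 1 Introduction

In classical logic, epsilon terms can be removed from any proof whose conclusion does not mention them [7]. Intuitionistically they cannot, since the critical axiom
$$\exists y\,\Phi(\vec x,y)\to\Phi(\vec x,\varepsilon_\Phi(\vec x))$$
yields the Dual Drinker formula $\exists x(\exists y\,R(y)\to R(x))$.

In the calculus $\mathrm{iFOL}_{\exists\varepsilon}$ of Molnár and Tóth [12], an epsilon term is a function symbol labelled by a formula. The *rank* of a label counts how deeply other labels are nested inside it, and is used there to define interpretations by recursion. We ask whether rank also measures logical strength. Can deeply nested witnesses prove an epsilon-free sentence which shallow witnesses cannot?

### 1.1 Rank and equality

We answer this question for the calculus $\mathsf E$ obtained by adding equality, with Leibniz's law for all formulae. Thus witnesses respect equality, as they do in Pasquali's $\varepsilon$-doctrines [14]. Let $\mathsf E_n$ be the subsystem which has critical axioms only for labels of rank at most $n$. For an epsilon-free theorem $\Phi$ of $\mathsf E$, let $\rho(\Phi)$ be the least $n$ with $\mathsf E_n\vdash\Phi$. The Dual Drinker has $\rho=1$.

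### 1.2 Results

Our main result, Theorem 4.1, gives a single epsilon-free formula $\Theta(u)$ with equality such that
$$\rho(\Theta(\bar n))=n+1\qquad(n\ge1).$$
Hence no finite list of schemata captures the first-order content of $\mathsf E$, and $\rho$ has no total computable bound.

The proof uses double covers of a long cycle. A local inspection cannot tell whether such a cover is twisted. A function choosing a point in each fibre makes this bit definable, provided that subsets of the cycle are coded. We hide the two sheets among infinitely many others, and mark them by attaching twisted covers of the same kind one level further down. Each rank then uncovers exactly one level. One further rank supplies a least element principle, which turns the last bit into an epsilon-free consequence.

Our second result concerns equations between witnesses. In [12], an instance of substitutivity and an instance of extensionality are shown to be independent as equations of terms, and the comparison with a substitutive calculus is left open. Over $\mathsf E$, neither substitutivity nor the rule of extensionality adds an epsilon-free theorem (Theorem 4.2). Together they do (Theorem 4.3), although they still do not give excluded middle.

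The epsilon-free effect of the critical axioms has been identified with the Dual Drinker schema [17, Note 4]. Our result excludes every finite description of this kind when equality is present. Bell [3] derived superintuitionistic propositional laws from epsilon terms and assumptions about equality. The epsilon theorems and Skolemization results of [1, 2] concern mainly logic without identity.

Skolem functions which respect an undecidable equality are known to be non-conservative; see [15]. Our examples have a different source, since their equality is decidable. For that case Mints [11] notes that epsilon terms restricted to provably total relations are conservative.

Several ingredients come from earlier work. Hiding a bit in a twisted cover is the idea of Cai, Fürer and Immerman [4]. Otto [13] showed that choice can define new properties even when the result is independent of the choices. Hetzl and Vierling [6] study iterated Skolem symbols in classical induction axioms. Proposition 4.1 adapts Winkler's generic Skolemization [16]; see also [9].

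## 2 Syntax and calculus

### 2.1 Ranked labels

**Definition 2.1 (The calculi $\mathsf E$ and $\mathsf E_n$).** Fix a one-sorted signature with equality. A *label* is a formula $\Phi(\vec x,\vec y)$ together with disjoint lists $\vec x,\vec y$ containing its free variables. Each label has a tuple $\varepsilon_\Phi$ of $|\vec y|$ function symbols of arity $|\vec x|$. Formulae, labels and symbols are generated simultaneously.

The rank of $\varepsilon_\Phi$ is $1+\operatorname{rk}\Phi$. Here $\operatorname{rk}\Phi$ is the greatest rank of an epsilon symbol in $\Phi$, or $0$ if there is none. The *critical axiom* of $\varepsilon_\Phi$ is
$$\forall\vec x\,\bigl(\exists\vec y\,\Phi(\vec x,\vec y)\to\Phi(\vec x,\varepsilon_\Phi(\vec x))\bigr).$$
The calculus $\mathsf E$ is intuitionistic predicate logic with equality in this language, together with all critical axioms. The calculus $\mathsf E_n$ keeps those of rank at most $n$.

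**Remark 2.1 (The typed presentation).** This is the calculus of [12], with equality added, in ordinary variable notation. A base context is a list of variables. Composition with a base term substitutes into the arguments of $\varepsilon_\Phi$ and leaves the label alone. The rules $\mathsf{epsI}$, $\mathsf{epsE}$ and the conversions $(\varepsilon\Sigma)$, $(\varepsilon\mathrm{BC})$ follow from the critical axioms of the labels they display. Conversely, $(\varepsilon\Sigma)$ gives the critical axioms.

**Definition 2.2 (The strengthened calculi).** The calculus $\mathsf E_n^+$ also has symbols $\tau_\Phi$, ranked in the same way. Those of rank at most $n$ have the axiom $\forall\vec x\,(\Phi(\vec x,\tau_\Phi(\vec x))\to\forall\vec y\,\Phi)$. In addition, for formulae of every rank, it has
$$(\Phi\to\Psi)\lor(\Psi\to\Phi),\qquad \forall x(\Phi\lor\Psi)\to\forall x\Phi\lor\Psi,\qquad x=y\lor x\ne y,$$
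where $x$ is not free in $\Psi$ in the second schema. (Cf. [2, 5].)

### 2.2 The separating formula

Let $\Sigma_0$ consist of

- unary predicates $\mathrm{Num},V,\mathrm{End}$ and binary predicates $<,\in,X$;
- constants $0,1,m,b$;
- unary functions $\mathrm{par},\mathrm{pos}$ and binary functions $+,\cdot,\sigma,s$.

Write $X_i=\{x:X(i,x)\}$, $\sigma_j=\sigma(j,-)$, and
$$C=\{l:\mathrm{Num}(l)\land l<m\},\qquad F_i(p,l)=\{x\in X_i:\mathrm{par}\,x=p,\ \mathrm{pos}\,x=l\}.$$
We think of $X_i$ as the nodes of depth $i$ in a forest, and of the *fibre* $F_i(p,l)$ as the children of $p$ at position $l$ on a cycle.

**Definition 2.3 (The tower axioms).** The formula $T(u)$ is the conjunction of the following statements, where $i,j$ range over $\mathrm{Num}$.

- **(T1)** $\mathrm{Num}$ is a model of the finite theory $\mathrm{PA}^-$ of discretely ordered semirings [8], containing $b<m$. Moreover $X_0=C$, and $\sigma_0$ acts on $C$ as the successor $l\mapsto l^+$ modulo $m$.
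- **(T2)** Call the sets $\{l\in C:l\in z\}$ *coded*. The empty set is coded, and coded sets are closed under adding one point of $C$.
- **(T3)** For $i\le u$, the maps $\sigma_j$ with $j\le i$ are commuting permutations of $X_i$. For $1\le i\le u$, $p\in X_{i-1}$ and $l\in C$,
$$\sigma_iF_i(p,l)=F_i(p,l^+),\qquad \sigma_jF_i(p,l)=F_i(\sigma_jp,l)\quad(j<i).$$
- **(T4)** $V\cap X_u$ is invariant under every $\sigma_j$ with $j\le u$.
- **(T5)** $\mathrm{End}(0)$, $\mathrm{End}(b)$, $V(0)$ and $\neg V(b)$ hold. Let $1\le i\le u$, $p\in X_{i-1}\cap\mathrm{End}$ and $l\in C$. Then $F_i(p,l)\subseteq\mathrm{End}$, exactly two points of $F_i(p,l)$ lie in $V$, one of them is $s(p,l)$, and
$$\sigma_i s(p,l)\ne s(p,l^+)\ \leftrightarrow\ V(p)\land l^+=0.$$

**Definition 2.4 (The formula $\Theta$).** Let $B$ be one further unary predicate. Let $\mathrm{Dec}$ state that equality and all predicates of $\Sigma_0$ are decidable. Put
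$$q:=\exists x\,\exists y\,\bigl(C(x)\land C(y)\land x<y\land(B(x)\to B(y))\bigr),$$
$$\Theta(u):=\mathrm{Dec}\land T(u)\to q.$$

For a formula $\theta(x,\vec z)$, the sentence $\mathrm{LE}_\theta$ says that, for all $\vec z$, the set $\{x\in C:\theta(x,\vec z)\}$ has a $<$-minimal element if it is inhabited.

### 2.3 The derivation

**Proposition 2.1 (Decidability and least elements).** *Let $\theta$ be built from $\Sigma_0$, equality and epsilon symbols of rank at most $n$. In $\mathsf E_{n+1}$, the sentence $\mathrm{Dec}$ implies*

1. *the universal closure of $\theta\lor\neg\theta$;*
2. *$\mathrm{LE}_\theta\lor q$.*

*Proof.* (1) Induct on $\theta$. Atoms and connectives are immediate. The formula $\exists y\,\theta$ is equivalent to $\theta(\varepsilon_\theta)$ by a critical axiom of rank at most $n+1$. It is therefore decidable, by an instance of the induction hypothesis. The same argument applies to $\exists y\,\neg\theta$, and $\forall y\,\theta\leftrightarrow\neg\exists y\,\neg\theta$ because $\theta$ is decidable.

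(2) We may assume that $\theta(x)$ implies $C(x)$. Fix $\vec z$. By (1) we can decide $\exists x\,\theta$, so suppose $\theta(x_0)$. Let $e$ be the epsilon term for $\theta(x)\land B(x)$. Put $e'=e$ if $\theta(e)$, and $e'=x_0$ otherwise. In both cases
$$\theta(e')\land\forall x\,\bigl(\theta(x)\to(B(x)\to B(e'))\bigr).$$
In the second case this holds because $\theta(x)$ implies $\neg B(x)$.

By (1), either some $x<e'$ satisfies $\theta$, which gives $q$, or $e'$ is minimal. Writing $\mathrm{LE}_\theta=\forall\vec z\,\lambda$, we have proved $\forall\vec z\,(\lambda\lor q)$. By (1) again, either $\forall\vec z\,\lambda$ or $\exists\vec z\,\neg\lambda$, and the latter gives $q$. ∎

**Definition 2.5 (The nested witnesses).** Fix $n\ge1$ and put $\mu_n(x):=x\in X_n\land V(x)$. Given $\mu_i$ with $i\ge1$, let $e_i(p,l)$ be the epsilon term selecting $x$ in
$$\Lambda_i(p,l,x):=\mu_i(x)\land x\in F_i(p,l).$$
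Let $\mu_{i-1}(p)$ say that $p\in X_{i-1}$, that for each $l\in C$ exactly two $x$ satisfy $\Lambda_i(p,l,x)$, and that no $z$ satisfies
$$\forall l\in C\ \Bigl(\sigma_ie_i(p,l)=e_i(p,l^+)\ \leftrightarrow\ (l\in z\leftrightarrow l^+\in z)\Bigr).\tag{$*$}$$
Thus $e_i$ has rank $n-i+1$.

**Proposition 2.2 (Classical refutation).** *In classical logic with equality over $\Sigma_0\cup\{e_1,\dots,e_n\}$, the sentence $T(\bar n)$, the critical axioms of the $e_i$, and the sentences $\mathrm{LE}_\theta$ are jointly inconsistent.*

*Proof.* Suppose they have a model. It satisfies induction along $C$, so by (T2) every definable subset of $C$ is coded. A *section over* $p\in X_{i-1}$ is a definable function $f$ on $C$ with $\Lambda_i(p,l,f(l))$ for all $l$. It is *flat* if $\sigma_if(l)=f(l^+)$ for all $l$.

We first show, by downward induction, that $\mu_i$ is invariant under $\sigma_0,\dots,\sigma_i$. For $i=n$ this is (T4). Assume it for some $i\ge1$, and let every fibre over $p\in X_{i-1}$ have exactly two $\mu_i$-points. Then $\sigma_i$ maps the pair at $l$ bijectively to the pair at $l^+$.

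Sections $f$ over $p$ correspond to coded sets by $f\mapsto\{l:f(l)\ne e_i(p,l)\}$, and $(*)$ says exactly that the corresponding section is flat. Hence
$$\mu_{i-1}(p)\iff\text{each fibre over }p\text{ has exactly two }\mu_i\text{-points, and no section over }p\text{ is flat}.$$
For $j<i$, the permutation $\sigma_j$ preserves $\mu_i$ and positions, and commutes with $\sigma_i$. It therefore matches the flat sections over $p$ with those over $\sigma_jp$. So $\mu_{i-1}$ is invariant.

Next we show that $\mu_i$ agrees with $V$ on $X_i\cap\mathrm{End}$. This is clear for $i=n$. Assume it for some $i\ge1$, and let $p\in X_{i-1}\cap\mathrm{End}$. By (T5), each fibre over $p$ has two $\mu_i$-points and $s(p,-)$ is a section. If $\neg V(p)$, this section is flat. If $V(p)$ and $f$ were flat, the truth value of $f(l)=s(p,l)$ would change from $l$ to $l^+$ exactly when $l=m-1$. This contradicts induction.

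Thus $\mu_0(0)$ and $\neg\mu_0(b)$, while $\mu_0$ is invariant under the successor. This also contradicts induction. ∎

**Corollary 2.1 (Upper bound).** *For $n\ge1$, $\mathsf E_{n+1}\vdash\Theta(\bar n)$.*

*Proof.* By classical completeness, Proposition 2.2 gives an intuitionistic derivation of $\bot$ from its hypotheses and finitely many instances of excluded middle in its language. Assume $\mathrm{Dec}\land T(\bar n)$. Proposition 2.1 supplies those instances, and supplies $\mathrm{LE}_\theta\lor q$ for each of the finitely many $\mathrm{LE}_\theta$ used. Hence $q$. ∎

## 3 Chain semantics

Throughout, *definable* means classically definable with parameters.

### 3.1 Models of bounded rank

**Definition 3.1 (Skolemizing a structure).** Let $\mathfrak A,\mathfrak B$ have the same universe. We say that $\mathfrak B$ *Skolemizes* $\mathfrak A$ if every $\mathfrak A$-definable relation $R(\vec x,y)$ is $\mathfrak B$-definable and has a $\mathfrak B$-definable function $f$ with $\exists y\,R(\vec x,y)\to R(\vec x,f(\vec x))$. Choosing coordinates successively gives the same for tuples $\vec y$.

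**Proposition 3.1 (Chain models).** *Let $n\ge1$, and let $\mathfrak A_0,\dots,\mathfrak A_{n-1}$ be structures on a set $U$, each Skolemizing its predecessor. Interpret a signature containing $\Sigma_0$, but not $B$, by $\mathfrak A_0$-definable relations and functions. Suppose that*

- *$C$ is nonempty and is totally preordered by $x\le y:\Leftrightarrow\neg\,y<x$;*
- *every nonempty $\mathfrak A_{n-1}$-definable subset of $C$ has a least and a greatest element.*

*If an epsilon-free sentence $H$ is true in this interpretation, then $\mathsf E_n^+\nvdash H\to q$.*

*Proof.* Take the Kripke frame $(C,\le)$ with constant domain $U$, and let equality be identity. Interpret the given symbols in the same way at all worlds, and put
$$w\Vdash B(x)\iff x\in C\text{ and }x\le w.$$
The three schemata of Definition 2.2 are valid, and $H$ is forced. If $x<y$ in $C$, the world $x$ forces $B(x)$ but not $B(y)$. So a least world does not force $q$.

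We interpret the labelled symbols by recursion on rank, keeping those of rank at most $k$ definable in $\mathfrak A_k$ for $k<n$. Let $\operatorname{rk}\Phi=k<n$. Then $w\Vdash\Phi(\vec x,\vec y)$ is an $\mathfrak A_k$-definable relation of $w,\vec x,\vec y$. So is
$$R(\vec x,\vec y):\iff\text{every world forcing }\exists\vec y\,'\,\Phi(\vec x,\vec y\,')\text{ forces }\Phi(\vec x,\vec y).$$
For each $\vec x$ some $\vec y$ satisfies $R$: if any world forces the existential formula, take a witness at a least such world. Let $\varepsilon_\Phi$ select from $R$, definably in $\mathfrak A_{k+1}$ if $k+1<n$, and arbitrarily if $k+1=n$.

Treat $\tau_\Phi$ dually, using a counterexample at a greatest world which does not force $\forall\vec y\,\Phi$. Symbols of rank above $n$ have no axioms and are interpreted arbitrarily. Kripke soundness gives the claim. ∎

### 3.2 The tower structures

Fix $n\ge1$, a countable nonstandard model $\mathcal N$ of true arithmetic, and a nonstandard $m\in\mathcal N$. Put $C=[0,m)$ and $b=\lfloor m/2\rfloor$. Let $J\subseteq C$ consist of the points at finite cyclic distance from $0$. It is invariant under the cyclic successor, and $b\notin J$.

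**Definition 3.2 (Nodes and shifts).** For $0\le i\le n$, let $X_i$ be the set of *nodes*
$$x=(t,l_1,c_1,\dots,l_i,c_i),\qquad t,l_j\in C,\quad c_j\in\mathcal N.$$
The *root* of $x$ is $t$. For $i\ge1$, its parent is obtained by deleting the last pair, and its position is $l_i$. A node is *marked* if $i=0$ and $t\in J$, or if $i\ge1$ and $c_i\le1$.

The shift $\sigma_0$ replaces $t$ by $t^+$. For $1\le j\le i$, the shift $\sigma_j$ replaces $l_j$ by $l_j^+$. If $l_j=m-1$ and the ancestor of depth $j-1$ is marked, it also exchanges the values $0$ and $1$ in the coordinate $c_j$.

No shift changes the mark of a node or of an ancestor, and different shifts alter different coordinates. Hence the shifts are commuting permutations.

A *slot* of level $i\ge1$ is a pair $y=(p,l)\in X_{i-1}\times C$. Write $\pi x=(\mathrm{par}\,x,\mathrm{pos}\,x)$. Shifts act on slots by $\sigma_i(p,l)=(p,l^+)$ and $\sigma_j(p,l)=(\sigma_jp,l)$ for $j<i$. The map $\pi$ is equivariant.

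**Definition 3.3 (The structures $M^d$).** Let $1\le d\le n$. Call a slot of level $i$ *exposed* if $i>d$ or its root is $0$ or $b$. The structure $M^d$ has the sorts $\mathcal N,X_0,\dots,X_n$ and the following symbols.

- On the *arithmetic sorts* $\mathcal N$ and $X_0=C$, all relations and functions definable in $\mathcal N$.
- At each level $i\ge1$, the maps $\mathrm{par}$, $\mathrm{pos}$ and $\sigma_j^{\pm1}$ for $j\le i$.
- At each level $i\ge1$ and for each standard $c$, a map $s_c$ from slots to nodes. It is $s_c(y)=(y,c)$ if $c\ge2$ or $y$ is exposed, and $s_c(y)=(y,2)$ otherwise.
- A predicate $K$ for the marked nodes of depth $d$.

We also regard $M^d$ as a one-sorted structure on $U=\mathcal N\sqcup X_1\sqcup\dots\sqcup X_n$. Definable relations and Skolem functions pass between the two forms by case distinction on sorts.

If $(p,l)$ is exposed, a quantifier-free formula $\mathrm{mk}(p)$ expresses that $p$ is marked. At depth $0$ it is $p=0$, and at depth $d$ it is $K(p)$. At any other depth $\pi p$ is exposed, and the formula is $p\in\{s_0\pi p,s_1\pi p\}$.

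Thus $M^d$ satisfies the following theory $S^d$.

- **(A1)** The complete theory of the arithmetic sorts.
- **(A2)** The shifts commute and have the displayed inverses, and $\pi$ is equivariant.
- **(A3)** $\pi s_c(y)=y$. The points $s_c(y)$ are distinct for $c\ge2$, and for $c\ge0$ if $y$ is exposed. Otherwise $s_0(y)=s_1(y)=s_2(y)$.
- **(A4)** $\sigma_js_c(y)=s_c(\sigma_jy)$ for $c\ge2$. If $y=(p,l)$ has level $i$ and both $y$ and $\sigma_jy$ are exposed, the same holds for $c\le1$, except that the right side has $s_{1-c}$ when $j=i$, $l=m-1$ and $\mathrm{mk}(p)$.
- **(A5)** $K$ is invariant under shifts and has exactly two points over each slot $y$ of level $d$. Neither is an $s_c(y)$ with $c\ge2$. If $y$ is exposed, they are $s_0(y)$ and $s_1(y)$.

The theory (A1) eliminates quantifiers. It is universally axiomatizable, because its Skolem functions are among the symbols. So the only non-universal requirement in $S^d$ is the existence of the two points in (A5).

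**Proposition 3.2 (Quantifier elimination).** *The theory $S^d$ eliminates quantifiers.*

*Proof.* We use the standard test [10, §4.3]. Let $P,Q\models S^d$, with $Q$ being $|P|^+$-saturated, and let $h$ embed a substructure $A\subseteq P$ into $Q$. It suffices to extend $h$ to an embedding of $P$.

By (A1) and saturation, $h$ extends to the arithmetic sorts. Suppose it has been extended to all levels below $i$. It then acts injectively and equivariantly on slots of level $i$, and preserves exposure, $\mathrm{mk}$ and their negations.

The group $\mathbb Z^{i+1}$ of shifts acts freely on these slots. Indeed, a slot determines a root and $i$ positions, each shift advances just one of them, and $m$ is nonstandard.

In each orbit choose a slot $y$, exposed if possible. We define an injection $h_y$ from the fibre over $y$ to the fibre over $hy$. If $y$ lies in $A$, start with the given map on the $A$-points of the fibre, which include every $s_c(y)$. Otherwise the fibre misses $A$, and we start with $s_c(y)\mapsto s_c(hy)$. By (A3) and (A5), this is a partial injection preserving $K$ and its complement.

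If $i=d$, match the remaining $K$-points, whose numbers agree. Send all other points injectively to unused points outside $K$. This is possible because the target fibre is infinite, and so has more than $|P|$ points.

Put $h(gx)=g\,h_y(x)$ for $g\in\mathbb Z^{i+1}$ and $x$ over $y$. By freeness this is well defined and injective. It extends the given map, since $A$ is closed under shifts. It commutes with $\pi$ and the shifts, and preserves $K$ and its complement. By (A4) it commutes with $s_c$ for $c\ge2$, hence also with $s_0,s_1$ at unexposed slots.

It remains to treat $s_0,s_1$ at an exposed slot $y'$ in the orbit of $y$. The slots $y,y'$ are joined by a path of shifts through exposed slots. This is clear if $i>d$. If $i\le d$, they have the same root, because $0$ and $b$ are infinitely far apart, so the path need not use $\sigma_0$. Along this path, (A4) prescribes the same exchanges in $P$ and in $Q$. Hence $h$ commutes with $s_0,s_1$ at $y'$. ∎

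**Proposition 3.3 (One rank uncovers one level).** *For $2\le d\le n$, the structure $M^{d-1}$ Skolemizes $M^d$.*

*Proof.* The two structures differ only in $K$ and in the maps $s_0,s_1$ of level $d$. In $M^{d-1}$ all slots of level $d$ are exposed. So the predicate $K$ of $M^d$ is defined there by $x\in\{s_0\pi x,s_1\pi x\}$. The level-$d$ map $s_c$ of $M^d$, for $c\le1$, is defined as $s_c$ over the roots $0,b$ and as $s_2$ elsewhere.

Let $P\equiv M^{d-1}$ and let $A\subseteq P$ be a substructure. These definitions turn them into structures $A'\subseteq P'$ with $P'\equiv M^d$. The structure $A'$ inherits the universal axioms of $S^d$. It has both $K$-points over each of its slots of level $d$, because $A$ is closed under $s_0,s_1$. Hence $A'\models S^d$, and $A'\preceq P'$ by Proposition 3.2.

Let $\varphi(\vec x,y)$ be a formula of $M^d$, and take $A$ generated by the values of $\vec x$. We see that in every $P\equiv M^{d-1}$, if $\varphi(\vec x,y)$ has a solution, some term in $\vec x$ is a solution. By compactness finitely many terms suffice. Selecting the first successful one defines a Skolem function. Parameters are treated as further variables. ∎

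**Proposition 3.4 (The last level stays hidden).** *Every $M^1$-definable subset of $\mathcal N$ is definable in $\mathcal N$.*

*Proof.* By Proposition 3.2, the set is defined by a quantifier-free formula $\varphi(z,\vec a)$. All sorts and symbols of $M^1$ are definable in $\mathcal N$, except $\sigma_1^{\pm1}$. These consult $J$, and only at the root of a node with $c_1\le1$.

Let $R$ consist of $0$, $b$ and the roots of the nodes in $\vec a$. Suppose a term of length at most $k$ in $z,\vec a$ has as its value a node of positive depth with $c_1\le1$. Then its root is within cyclic distance $k$ of $R$. This follows by induction on the term:

- the maps $s_c$ of level $1$ produce $c_1\le1$ only over $0$ and $b$;
- higher maps $s_c$, and parent maps into positive depth, keep the root and $c_1$;
- a shift preserves the truth value of $c_1\le1$ and moves the root by at most one.

Choose a standard $k$ bounding the lengths of the terms in $\varphi$. Replacing $J$ by its finite part within distance $k$ of $R$ changes no value of these terms, for any $z$. After this replacement, all symbols are definable in $\mathcal N$. ∎

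**Proposition 3.5 (The tower axioms hold).** *There is an $M^n$-definable interpretation of $\Sigma_0$ on $U$ which satisfies $T(\bar n)$.*

*Proof.* Let $\mathrm{Num}=\mathcal N$, and let $l\in z$ mean that the $l$-th binary digit of the number $z$ is $1$. Interpret $X,\sigma,\mathrm{par},\mathrm{pos}$ by Definition 3.2, and put $s=s_0$. Let $\mathrm{End}$ consist of the nodes with root $0$ or $b$. Let $V$ consist of the marked nodes in $X_n\cup\mathrm{End}$, which is definable using $K$ and $s_0,s_1$. Functions take the value $0$ outside their intended domains.

Axioms (T1) and (T2) hold in $\mathcal N$, and (T3) and (T4) were observed after Definition 3.2. For (T5), note that $0\in J$, that $b\notin J$, and that $s(p,l)=(p,l,0)$ when $p\in\mathrm{End}$. ∎

## 4 Logical strength and separation

### 4.1 The rank hierarchy

**Theorem 4.1 (Strictness of the rank hierarchy with equality).** *For every $n\ge1$,*
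$$\mathsf E_{n+1}\vdash\Theta(\bar n),\qquad \mathsf E_n^+\nvdash\Theta(\bar n).$$
*In particular, $\rho(\Theta(\bar n))=n+1$.*

*Proof.* The first claim is Corollary 2.1. For the second, apply Proposition 3.1 to $\mathfrak A_k=M^{n-k}$ and $H=\mathrm{Dec}\land T(\bar n)$. Proposition 3.3 gives the Skolemizations, and Proposition 3.5 gives the truth of $H$. By Proposition 3.4, a nonempty $\mathfrak A_{n-1}$-definable subset of $C$ is a bounded definable subset of $\mathcal N$. It therefore has least and greatest elements. ∎

**Corollary 4.1 (No finite axiomatization).** *The epsilon-free theorems of $\mathsf E$, over all signatures, are not axiomatizable by finitely many schemata over intuitionistic predicate logic with equality. The same holds if only relational signatures are considered.*

*Proof.* Finitely many such schemata, written with predicate letters, would all be theorems of one $\mathsf E_n$ with $n\ge1$. So would their epsilon-free instances. To see this, substitute throughout the derivation, including inside labels, and add the parameters of the instance to the argument lists of the epsilon symbols. No rank increases. Thus every epsilon-free theorem would belong to $\mathsf E_n$, contrary to Theorem 4.1.

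For the relational version, rewrite $\Theta(\bar n)$ using graph predicates, with hypotheses stating that they are graphs of total functions. Epsilon terms recover the functions, so the result is a theorem of $\mathsf E$. The same countermodel shows that it is not a theorem of $\mathsf E_n$. ∎

**Corollary 4.2 (No computable bound).** *No total computable function $g$ satisfies $\rho(\Phi)\le g(\Phi)$ for all epsilon-free theorems $\Phi$ of $\mathsf E$ over $\Sigma_0\cup\{B\}$.*

*Proof.* Let $\eta(e,u)$ represent in $\mathrm{PA}^-$ the decidable relation "machine $e$ halts after exactly $u$ steps" [8]. With all quantifiers of $\delta_e$ restricted to $\mathrm{Num}$, put
$$\delta_e(u):=\mathrm{Num}(u)\land\eta(\bar e,u)\land\forall v<u\,\neg\eta(\bar e,v),\qquad \Theta_e:=\forall u\,(\delta_e(u)\to\Theta(u)).$$
Suppose $e$ halts after $n\ge1$ steps. Then (T1) classically proves $\delta_e(u)\leftrightarrow u=\bar n$. By Proposition 2.1(1), this reasoning is available in $\mathsf E_1$ under the antecedent of $\Theta$. Hence $\mathsf E_1\vdash\Theta_e\leftrightarrow\Theta(\bar n)$, and $\rho(\Theta_e)=n+1$. Running $e$ for $g(\Theta_e)$ steps would therefore decide whether it halts. ∎

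### 4.2 Equations between selected witnesses

**Definition 4.1 (Substitutivity and the rule of extensionality).** The schema $\mathrm{Sub}$ consists of the equations
$$\varepsilon_\Psi(\vec z)=\varepsilon_\Phi(\vec t(\vec z)),\qquad\text{where }\Psi(\vec z,\vec y)\text{ is }\Phi(\vec t(\vec z),\vec y).$$
The rule $\mathrm{Ext}$ infers $\varepsilon_\Phi(\vec x)=\varepsilon_\Psi(\vec x)$ from a derivation of $\Phi(\vec x,\vec y)\leftrightarrow\Psi(\vec x,\vec y)$ without open assumptions.

**Remark 4.1 (Excluded middle still fails).** Take the $H_3$-valued model of [12], with equality interpreted as identity. Its witness for a formula is the first tuple of maximal truth value in a fixed enumeration. This choice validates $\mathrm{Sub}$ and $\mathrm{Ext}$, and the model refutes excluded middle. The rule $\mathrm{Ext}$ is thus different from the extensionality axiom used in [3].

**Theorem 4.2 (Separate conservativity).** *The calculi $\mathsf E$, $\mathsf E+\mathrm{Sub}$ and $\mathsf E+\mathrm{Ext}$ have the same epsilon-free theorems.*

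*Proof.* In each case we define a translation $*$ into $\mathsf E$ by recursion on rank. It fixes the original symbols and commutes with substitution, so it preserves the logical and equality rules.

For $\mathrm{Sub}$ we use the matrices of Hilbert and Bernays [7], identifying formulae up to renaming of bound variables. In $\Phi^*(\vec x,\vec y)$, consider the maximal term occurrences containing no bound variable and no variable of $\vec y$. List them from left to right as $\vec r(\vec x)$. Replace them by distinct fresh variables, taken in a fixed order, to obtain $\Phi^\circ$. Put
$$\varepsilon_\Phi(\vec t)^*:=\varepsilon_{\Phi^\circ}(\vec r(\vec t^{\,*})).$$
Critical axioms become consequences of critical axioms. Substitution for $\vec x$ changes $\vec r$ but not $\Phi^\circ$. So the two sides of each instance of $\mathrm{Sub}$ become the same term.

For $\mathrm{Ext}$, choose for each pair of lists $\vec x,\vec y$ a representative of every class of $\mathsf E$-equivalent formulae. Translate $\varepsilon_\Phi$ to the symbols labelled by the representative of $\Phi^*$. Critical axioms again become derivable. By induction on derivations, the translated premise of an application of $\mathrm{Ext}$ is a theorem of $\mathsf E$. So the two sides of its conclusion become the same term. ∎

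To separate the combined calculus from $\mathsf E$, we need witnesses which do not respect a given equivalence relation.

**Proposition 4.1 (Generic witnesses).** *Let $M$ be a structure and $n\ge1$. There are $M'\succeq M$, a surjection $\mathrm{pr}:U\to M'$, and structures $\mathfrak A_0,\dots,\mathfrak A_n$ on $U$, each Skolemizing its predecessor, such that*

1. *preimages of $M'$-definable relations are $\mathfrak A_0$-definable;*
2. *images of $\mathfrak A_n$-definable subsets of $U$ are $M'$-definable.*

(Cf. [9, 16].)

*Proof.* Replace the language of $M$ by predicates for all its formulae. We consider two-sorted structures consisting of some $M'\succeq M$, a surjection $\mathrm{pr}:U\to M'$, and operations on $U$. The variables $\vec v$ range over $M'$ and all others over $U$.

A tuple *avoids* a set if none of its entries belongs to it. A formula with fixed parameters is *large* if it has solutions avoiding any given finite subset of $U$. Call a structure *tame* if

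- **(a)** it eliminates quantifiers;
- **(b)** each formula $\psi(\vec x,\vec v,\vec y)$ has a finite set $\mathcal T_\psi$ of terms in $\vec x$ such that, for all values of $\vec x,\vec v$, it is large in $\vec y$ whenever some solution avoids $\mathcal T_\psi(\vec x)$.

Tameness passes to elementary extensions. A quantifier over $M'$ can always be eliminated from a quantifier-free formula, since equations in $U$ do not involve its variable.

Start with no operations and with all fibres of $\mathrm{pr}$ infinite. This structure is tame, with $\mathcal T_\psi=\{\vec x\}$. Indeed, an element distinct from the $\vec x$ can be chosen freely in its fibre, so a quantifier over $U$ reduces to cases and a quantifier over $M'$.

Now let a structure be tame in a language $L$. For each $L$-formula $\varphi(\vec x,y)$ with free variables over $U$, add a symbol $f_\varphi$. We construct an $L$-elementary extension which is tame in the enlarged language and in which the $f_\varphi$ are Skolem functions.

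*Configurations.* A configuration with parameters $\vec x,\vec v$ and unknowns $\vec w$ is a conjunction $\psi\land\Delta$. Here $\psi$ is an $L$-formula, and $\Delta$ is a finite set of equations $f_\varphi(\vec a)=a'$ between variables from $\vec x,\vec w$. We require $\psi$ to imply two conditions:

- $\exists y\,\varphi(\vec a,y)\to\varphi(\vec a,a')$, for each equation;
- equations with the same symbol and equal arguments have equal values.

The configuration is *proper* if every left side contains an unknown.

*The extension.* Begin with arbitrary Skolem functions. Consider a proper configuration, with parameters fixed, whose part $\psi$ is large. By compactness, some $L$-elementary extension contains a solution of $\psi$ with all entries new. The argument tuples in $\Delta$ are then new, so we may define the functions on them as $\Delta$ prescribes. Choose arbitrary Skolem values at the other new tuples.

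Treat all such configurations in an elementary chain, and repeat this $\omega$ times. In the union,
$$\text{a proper configuration }\psi\land\Delta\text{ is large whenever }\psi\text{ is large}.\tag{R}$$

*Tameness.* Let $\gamma=\psi\land\Delta$ be any configuration. We claim that there are finitely many *cases*, each consisting of a quantifier-free condition on $\vec x,\vec v$ and an assignment of terms in $\vec x$ to some unknowns, with these properties:

- every solution of $\gamma$ obeys the assignment of a case whose condition holds;
- if the condition of a case holds, there are solutions obeying its assignment whose other unknowns avoid any given finite set.

Induct on the number of unknowns. With none, use (a) for $L$. If an equation of $\Delta$ has an unknown on the right only, that unknown equals a term in $\vec x$. Regard it as a parameter, apply the induction hypothesis, and substitute the term.

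Otherwise let $\Delta_0$ consist of the equations without unknowns. The rest of $\gamma$ is proper. The solutions avoiding $\mathcal T_\psi$ are covered by one case, with empty assignment and condition
$$\Delta_0\land\exists\vec w\,(\psi\land\vec w\text{ avoids }\mathcal T_\psi).$$
This condition is quantifier-free by (a) for $L$, and has the second property by (b) and (R). In any other solution, some unknown equals a term of $\mathcal T_\psi$. Each of these finitely many possibilities is handled by induction as before. This proves the claim.

By naming its subterms, any quantifier-free $\chi(\vec x,\vec v,\vec y)$ becomes $\exists\vec z\,\gamma$ for a configuration with unknowns $\vec y,\vec z$. The two requirements on $\psi$ follow from $\Delta$, so they may be added. Then $\exists\vec y\,\chi$ is the disjunction of the conditions of the cases, which gives (a).

Let $\mathcal T_\chi$ contain all terms used in the assignments. A solution $\vec y$ avoiding $\mathcal T_\chi$ falls under a case which assigns no variable of $\vec y$. This gives (b).

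Apply this step $n$ times. Let $\mathfrak A_k$ be the structure induced on the final $U$ by the language of stage $k$. Assertion (1) is clear. The image of a definable subset of $U$ is defined by a quantifier-free formula in a variable $v$. Once its parameters are evaluated, this is a formula of $M'$, which proves (2). ∎

**Definition 4.2 (The separating sentence).** Let $\approx$ be a new binary predicate. Let $H$ be $\mathrm{Dec}\land T(1)$ with $=$ replaced by $\approx$, conjoined with the axioms making $\approx$ a congruence for $\Sigma_0$. Put $\Xi:=H\to q$. This sentence contains neither epsilon terms nor equality.

**Theorem 4.3 (Joint non-conservativity).** *For the calculus $\mathsf E$ with equality,*
$$\mathsf E+\mathrm{Sub}+\mathrm{Ext}\vdash\Xi,\qquad \mathsf E\nvdash\Xi.$$

*Proof.* Let $\Lambda(\vec x,y)$ be the formula $\Lambda_1$ of Definition 2.5 for $n=1$, with $\approx$ in place of $=$. Put $\Phi:=H\land\Lambda$. Let $\vec g(\vec x,\vec x')$ be the epsilon terms selecting $\vec z$ in
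$$(\vec x\approx\vec x'\land\vec z=\vec x')\lor(\neg\,\vec x\approx\vec x'\land\vec z=\vec x).$$
Under $H$ this formula has a solution, so $\vec g(\vec x,\vec x')\approx\vec x$. Since $H$ also makes $\Lambda$ invariant under $\approx$, the equivalence
$$\Phi(\vec g(\vec x,\vec x'),y)\leftrightarrow\Phi(\vec x,y)$$
is derivable without assumptions. One use of $\mathrm{Ext}$ and two of $\mathrm{Sub}$ give
$$\varepsilon_\Phi(\vec g(\vec x,\vec x'))=\varepsilon_\Phi(\vec x).$$
If $H$ and $\vec x\approx\vec x'$ hold, then $\vec g(\vec x,\vec x')=\vec x'$, and therefore $\varepsilon_\Phi(\vec x')=\varepsilon_\Phi(\vec x)$.

Under $H$, then, $\varepsilon_\Phi$ is a Skolem function for $\Lambda$ which respects $\approx$. The proof of Corollary 2.1 for $n=1$ uses equality axioms only for $\Sigma_0$ and $e_1$. Replacing $=$ by $\approx$ and $e_1$ by $\varepsilon_\Phi$ turns it into a derivation of $\Xi$.

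For the negative claim, fix $k\ge1$. Let $M$ be the $\Sigma_0$-structure of Proposition 3.5 for height $1$, and take $\mathfrak A_0,\dots,\mathfrak A_k$ from Proposition 4.1. Interpret $\approx$ as the kernel of $\mathrm{pr}$, and pull back the predicates of $\Sigma_0$. Interpret its functions by $\mathfrak A_1$-definable Skolem functions for the preimages of their graphs. The quotient by $\approx$ is $M'$, so $H$ is true.

By Proposition 3.4 and elementarity, nonempty definable subsets of $C$ in $M'$ have least and greatest elements. By Proposition 4.1(2), so do nonempty $\mathfrak A_k$-definable subsets of the preorder $C$ in $U$. Proposition 3.1, applied to $\mathfrak A_1,\dots,\mathfrak A_k$, gives $\mathsf E_k\nvdash\Xi$. Every derivation in $\mathsf E$ lies in some $\mathsf E_k$, so $\mathsf E\nvdash\Xi$. ∎

## 5 Formal scope

The metatheory is classical and uses choice. The proofs have not been checked in a proof assistant.

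**Remark 5.1 (The role of equality).** The refutation in Proposition 2.2 uses that each $e_i$ respects equality. The negative part of Theorem 4.3 shows that this use is essential: already at height $1$, the conclusion becomes underivable when equality is replaced by a congruence which witnesses need not respect. We make no claim about the rank hierarchy of the equality-free calculus.

**Remark 5.2 (The combined calculus).** By Theorem 4.2, Corollary 4.1 also holds for $\mathsf E+\mathrm{Sub}$ and for $\mathsf E+\mathrm{Ext}$. We have not determined whether the epsilon-free theorems of $\mathsf E+\mathrm{Sub}+\mathrm{Ext}$ are finitely axiomatizable.
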